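# Approximating two-color capacitated k-medians in four dimensions takes quasi-polynomial time under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-color capacitated $k$-median problem, red and blue clients must be assigned to at most $k$ of a given set of sites at minimum total distance. Each site has its own capacity and may serve only one color. Assuming the Exponential Time Hypothesis (ETH), we show that this problem has no polynomial-time approximation scheme in $\mathbb R^4$. More precisely, for an absolute constant $\varepsilon>0$ and every fixed $d\ge4$, ETH implies that a $(1+\varepsilon)$-approximation for $n$ points in $\mathbb R^d$ needs time $2^{(\log n)^{(d-1)/2-o(1)}}$. We also give an approximation scheme that runs in time $2^{O((\log n)^{d-1})}$ for each fixed accuracy. Under ETH, then, the quasi-polynomial running time of the quadtree method is unavoidable here, and the exponent of $\log n$ is correct to within a factor of two.

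## 1 Introduction

An instance of the capacitated $k$-median problem consists of clients, candidate sites with capacities, and an integer $k$. We must open at most $k$ sites and assign the clients to them, respecting the capacities and minimizing the total distance. This paper adds one rule: the clients are of two kinds, and a site can be equipped for either kind but not for both.

Arora, Raghavan and Rao [4] showed that the charging argument behind Arora's scheme for the traveling salesman problem [3] is useful even when the Patching Lemma fails. The argument loses a little at each of the $\log n$ levels of a quadtree, so it needs about $(\log n)^{d-1}$ portals per cell. For $k$-median this gave a polynomial-time approximation scheme (PTAS) in the plane, but only quasi-polynomial time in higher dimensions. They proposed the method as a general tool for geometric optimization.

Is the quasi-polynomial time a weakness of the method, or do some of the problems it solves require it? We show that, under ETH, the two-color problem requires it in every fixed dimension $d\ge4$. Our instances have nearly $\log n$ scales, and a fast algorithm must make a small error at many of them.

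**Related prior work:** For uncapacitated $k$-median, Kolliopoulos and Rao [14] obtained a PTAS in every fixed dimension. Cohen-Addad, Feldmann and Saulpic [9] obtained near-linear time in doubling metrics. For one color and uniform capacities, Cohen-Addad [8] gave a PTAS in the plane and a quasi-polynomial scheme in doubling metrics. Cheng, Mo and Ding [7] recently gave polynomial-time constant-factor algorithms for capacitated clustering in low dimension, using $(1+\varepsilon)k$ centers.

The published geometric lower bounds that we know of are of other kinds. Some let the dimension grow with $n$ [5, 17]. Some determine how a PTAS must depend on the accuracy [13]. Others, such as the bound for $k$-center [11], prove that a fixed ratio is NP-hard. That last approach cannot work for a problem with a quasi-polynomial scheme, unless NP has quasi-polynomial algorithms. Outside geometry, ETH is known to force quasi-polynomial approximation time for problems such as free games [1].

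Our recursion is modeled on diamond graphs. Their use for accumulating a loss over many scales is well known from embedding lower bounds [6, 15]. So is the fact that sideways displacements add up quadratically in Euclidean space [15].

### 1.1 Statement of the problem and results

**$q$-color capacitated $k$-median problem:** We are given clients and sites in $\mathbb R^d$, $n$ in all, and an integer $k$. Each client has one of $q$ colors, and each site has a positive integer capacity. Open at most $k$ sites and assign each client to an open site, so that no site exceeds its capacity or serves two colors. The cost is the sum of the Euclidean distances from the clients to their sites.

For $q=1$ this is the usual problem with hard, nonuniform capacities. Points may coincide, although this is only a convenience. We use ETH in the form that 3SAT with $z$ clauses cannot be decided in time $2^{o(z)}$ [12].

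**Theorem 1** *There is an absolute constant $\varepsilon>0$ such that the following holds for all fixed $d\ge4$ and $\alpha\ge1$. Suppose two-color capacitated $k$-median in $\mathbb R^d$ has a deterministic $(1+\varepsilon)$-approximation algorithm with running time $2^{O((\log n)^\alpha)}$. Then 3SAT with $z$ clauses can be decided in time*
$$2^{z^{2\alpha/(d-1)}(\log z)^{O(1)}}.$$
*Under ETH there is therefore no such algorithm for $\alpha<(d-1)/2$, and in particular no PTAS.*

**Theorem 2** *Fix $d\ge2$ and $q\ge1$. For $1\le c\le n$, the deterministic algorithm of Section 4 solves $q$-color capacitated $k$-median in $\mathbb R^d$ to within a factor $1+1/c$, in time $2^{O((c\log n)^{d-1})}$. It violates no constraint.*

Theorem 1 is the main result. It also shows that a PTAS in every fixed dimension would put NP in time $2^{n^\delta}$ for every $\delta>0$. Its proof uses both colors and nonuniform capacities, and it does not cover $d=3$. Theorem 2 adapts the method of [4], and shows that the lower bound has the right form.

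### 1.2 Our techniques

Suppose a site surrounded by red clients serves blue clients instead. The red clients must go elsewhere, where they may displace blue clients in turn. We force many such chains of displacements to cross the instance. We also arrange that using a prescribed stretch of track allows some sites to close, in proportion to the progress made. Because of the bound $k$, travel along the tracks is then effectively free, while other travel is not.

The tracks form a gadget with one strand for each vertex of a graph. Two adjacent vertices cannot both have usable strands without a penalty. We then replace short pieces of each strand by smaller gadgets, to depth $L$, so that the same travel passes through $L$ levels of gadgets.

In a gadget of length 1, it suffices to keep the strands about $1/L$ apart, since penalties of order $1/L$ add up to a constant over all levels. Yet the gadget may be almost $1/\sqrt L$ wide, because a sideways movement lengthens a route only quadratically. There is thus room for almost $L^{(d-1)/2}$ strands, while $\log n=O(L\log L)$. For $d\ge4$ the graph is polynomially larger than $\log n$.

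A solution might pay one penalty to spread its routes thinly and so avoid later penalties. A counting argument shows that it would have to do so at a constant fraction of the levels.

## 2 Relay systems and the recursive construction

### 2.1 Relay systems

A *relay system* consists of a source, a sink and a finite set of *relays*. All are located in $\mathbb R^d$, and all are called *nodes*. Each node $p$ has a positive integer weight $w(p)$, and the source and sink have the same weight $N$. Each relay is red or blue, and the source counts as blue. A red relay has a positive integer radius $r(p)$. All other nodes have radius 0.

A *flow* consists of a color for the sink, a set of *active* relays, and a multiset of directed arcs, subject to these conditions.

- Every arc joins nodes of different colors.
- Exactly $N$ arcs leave the source, and exactly $N$ enter the sink.
- Exactly $w(p)$ arcs enter each active relay $p$, and exactly $w(p)$ leave it.
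- There are no other incidences between arcs and nodes.

The *reward* of a flow is the sum of $2r(p)w(p)$ over active relays. The *excess* of an arc $pp'$ is $|p-p'|-r(p)-r(p')$. Thus
$$\text{total length of the arcs}=\text{reward}+\text{total excess}.$$

To turn a system into a clustering instance, put $b(p)=2r(p)w(p)$ and $b=\sum_p b(p)$, and assume $b\ge1$. Let $U=3b\Lambda$, where the positive integer $\Lambda$ bounds the diameter of the system.

- At the source put $UN$ blue clients.
- At the sink put a *large* site of capacity $UN$.
- At each relay $p$ put $Uw(p)$ clients of its color and a large site of capacity $Uw(p)+b(p)$. Also put there $b(p)$ *extra* blue clients and $b(p)$ *small* sites of capacity 1.

For an integer $0\le R\le b$, let $\mathcal I_R$ be this instance with $k$ equal to the number of large sites plus $b-R$.

**Lemma 3** *A flow of reward $R$ and length $\ell$ gives a solution of $\mathcal I_R$ of cost $U\ell$. Conversely, if $\mathcal I_R$ has a solution of cost $U\ell$, there is a flow of reward at least $R$ and length at most $\ell+1$.*

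**Proof:** Given a flow, send $U$ clients along each arc, and let inactive relays serve their own $Uw(p)$ clients. An active red relay now serves blue, and has room for its extra clients. The other $b-R$ extra clients use the small sites at their locations.

Conversely, take a solution. Apart from $Uw(p)$ at each large site $p$, the instance has total capacity $2b<U$. Hence the large sites serving a given color have total weight at least that of the relays and source of that color. Summed over both colors, the latter weight equals the weight of all large sites. So equality holds for each color, and every large site is open. At most $b-R$ small sites are therefore open.

Call a relay active if its large site serves the opposite color, and let $\rho$ be the resulting reward. Comparing blue capacity with blue demand gives $\rho+(b-R)\ge b$. Thus $\rho\ge R$.

Now delete the extra clients. At most $2b$ of the remaining clients use small sites or exceed the load $Uw(p)$ at a large site. Move them to large sites that serve their color and are below that load. This costs at most $2b\Lambda\le U$.

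For each color we now have a solution of a transportation problem whose supplies and demands are multiples of $U$. By the triangle inequality, some optimal solution leaves the clients of inactive relays in place. By integrality, the other clients can be moved optimally in bundles of $U$. These bundles are the arcs of the required flow. ∎

### 2.2 The template

We start from the following consequence of Dinur's quasi-linear PCP theorem [10], the linear-size reduction to bounded-occurrence 3SAT [16], and the usual graph with one vertex for each occurrence of a literal.

> There are constants $\gamma\in(0,1)$ and $\Delta$, and a polynomial-time algorithm that maps a 3CNF formula with $z$ clauses to an integer $M\le z(\log z)^{O(1)}$ and a graph $H$. The graph has at most $3M$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, $H$ has an independent set of size $M$. Otherwise every independent set has size at most $(1-\gamma)M$.

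Partition the edges of $H$ greedily into matchings $E_1,\dots,E_J$, where $J=2\Delta$. Fix an integer $\kappa\ge\max(28J,24/\gamma)$. Let $m$ be the least even positive integer with $m^{d-1}\ge3M$, and put
$$L=m^2\lceil\log m\rceil,\qquad K=\kappa L .$$
We assume throughout that $M$ is sufficiently large in terms of $d$.

**Lemma 4** *For the vertices $f$ of $H$ we can efficiently construct curves $y_f:[0,K]\to\mathbb R^{d-1}$, affine between consecutive integers, with these properties.*

1. *We have $y_f(0)=y_f(K)=0$, and each curve has speed at most $v=O(m/L)$.*
2. *For $f\ne f'$, the distance $|y_f(x)-y_{f'}(x)|$ is at least $2$ for $x\in[L,K-L]$, and at least $2/K^2$ for $x\in[1/K,K-1/K]$.*
3. *If $ff'\in E_i$, this distance is exactly $2$ at $x=2iL$.*

**Proof:** The grid $\{2,4,\dots,2m\}^{d-1}$ can be partitioned into pairs of neighbors. So for each $i$ we can place the vertices at distinct grid points, with the pairs of $E_i$ as neighbors. This is the placement at time $2iL$.

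During $[0,L]$, move linearly from the origin to the first placement, and then wait. After the last placement, wait until $K-L$ and return linearly to the origin.

Between two placements, dilate the grid by a factor of 3, permute the vertices, and contract it again. Allow time $\lfloor L/2\rfloor$ each for the dilation and the contraction. By Alon, Chung and Graham [2], any permutation of this grid can be carried out in at most $2dm$ rounds, each of which swaps disjoint pairs of neighbors.

To swap the contents of $y$ and $y+6e$, where $e$ is a coordinate vector, choose another coordinate vector $e'$. Move the two contents in two linear steps through $y+3e\pm\frac32e'$. At fraction $s$ of the first step their distance is at least $\max(6-6s,3s)\ge2$, and the second step is symmetric. Each vertex stays within $3/2$ of the grid edge or grid point that it uses in this round. Disjoint edges and points of the dilated grid are at least 6 apart, so all other distances are at least 3.

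Each step can be given an integer duration $\Theta(L/m)$, with any time left over spent waiting. All speeds are then $O(m/L)$. ∎

### 2.3 The recursion

Write a point of $\mathbb R^d$ as $(t,y)$. We call $t$ its *time* and $y\in\mathbb R^{d-1}$ its *transverse* position. Put
$$B=K^4,\qquad T_j=2B^{L-j},\qquad h_j=T_j/K,\qquad T=T_0,\qquad N=M^L .$$
The source is at $(0,0)$ and the sink is at $(T,0)$.

A *link* of weight $w$ on a curve occupies a time interval $[t-r,t+r]$, called its *slot*. It consists of a red relay of radius $r$ at time $t$ and a blue relay at time $t+r$. Both lie on the curve and have weight $w$.

A *depth-$j$ segment* is the graph of an affine function $y$ on an interval $[t_0,t_0+T_j]$, where $T_j$ divides $t_0$. Its *slope* is $|y'|$. We begin with the depth-0 segment from source to sink, and process segments as follows.

A depth-$L$ segment receives one link of weight 1, whose slot is its whole interval. The red relay of this link is a *leaf*. A segment of depth $j<L$ and slope greater than $1/2$ is *abandoned*, and receives nothing. Every other segment is replaced by a *gadget* of depth $j$. The gadget has one *strand* for each vertex $f$, namely the graph of
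$$t\longmapsto y(t)+h_j\,y_f(x),\qquad x=(t-t_0)/h_j .$$
We call $x$ the *local time*. The local times $[L,K-L]$ form the *core*. With $w=M^{L-j-1}$, the gadget is filled in as follows.

- Local times $[0,1/K]$ and $[K-1/K,K]$ receive no links.
- In each *window* $[2iL-3,2iL+3]$, for $1\le i\le J$, every strand receives three consecutive links of radius $h_j$ and weight $w$.
- For each $ff'\in E_i$, the red relays of $f$ and $f'$ at local time $2iL$ form a pair of *gates*. Their weights are raised to $4w$. Halfway between them we put a blue relay of weight $3w$, their *supplier*. It is at distance exactly $h_j$ from each.
- The rest of each strand is cut into depth-$(j+1)$ segments, each of local duration $K^{-3}$. These are processed recursively.

A relay *belongs to* a gadget or strand if it is created there, directly or recursively. The gates and suppliers *of* a gadget are those it creates directly. These suppliers belong to none of its strands. For a gadget $\Gamma$ of depth $j$, write $h_\Gamma=h_j$.

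All nodes have integer times, and all strands have slope at most $1/2+v\le1$. Since $h_j|y_f|\le vT_j\le T_j/2$, induction shows that everything built from a depth-$j$ segment is within transverse distance $T_j$ of it. In particular we may take $\Lambda=3T$.

All gadgets follow the same timetable. Hence two slots either coincide or have disjoint interiors. The only nodes with times in the interior of a slot are red relays and suppliers, at its midpoint.

**Lemma 5** *In any flow, every arc has nonnegative excess. Moreover, let $\Gamma$ be a gadget and $h=h_\Gamma$. Suppose an arc has excess less than $h/4$, and has an end that belongs to $\Gamma$ and lies in its core. Then the arc has length less than $5h/4$. Either it joins a gate of $\Gamma$ to its supplier, or both ends belong to the same strand of $\Gamma$.*

**Proof:** Suppose $p$ and $p'$ belong to different strands of a depth-$i$ gadget, and these strands are at least $s$ apart at the time of one of them. Each point is within transverse distance $T_{i+1}$ of its strand, and the slopes are at most 1. So the time difference plus the transverse distance between the points is at least $s-2T_{i+1}$. This gives
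$$|p-p'|\ge(s-2T_{i+1})/\sqrt2. \tag{1}$$

Let $\Gamma$ have depth $j$. Let $p$ belong to $\Gamma$ and lie in its core, and let $p'$ be a node with $|p-p'|<5h/4$. We claim that $p'$ belongs to $\Gamma$, and that the two do not belong to different strands of $\Gamma$.

The time of $p'$ is interior to the interval of $\Gamma$, so $p'$ is a relay. If it does not belong to $\Gamma$, take the deepest gadget to which both belong, of depth $i<j$. There $p$ and $p'$ descend from simultaneous segments of different strands. Thus (1) applies with $s=2h_i/K^2=2KT_{i+1}$. This is a contradiction, since $T_{i+1}\ge h$. If the two belong to different strands of $\Gamma$, then (1) with $s=2h$ and $T_{j+1}=h/K^3$ is again a contradiction. This proves the claim.

Next consider an arc between a supplier of $\Gamma$ and a red relay $p'$ that is not one of its two gates. If their times differ, they differ by at least $h+r(p')$, so the excess is at least $h$. If their times agree, then $r(p')=h$. Were the arc shorter than $5h/4$, the claim would put $p'$ on a third strand of $\Gamma$. It would then be at least $2h$ from both gates, and so at least $\sqrt3h$ from their midpoint, a contradiction. Hence such an arc has excess at least $h/4$.

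An arc between a gate and its own supplier has excess 0. An arc with no supplier as an end spans at least the sum of its two radii in time. An arc from a supplier to the sink has excess equal to its length. This proves nonnegativity.

Finally, take an arc as in the statement. A red relay of radius greater than $h$ has its slot outside the interval of $\Gamma$. An arc from it to the core would have excess at least $Lh$. So our arc has no such end, and its length is less than $5h/4$. The claim and the bound for suppliers finish the proof. ∎

## 3 The charging argument and the lower bound

### 3.1 Satisfiable formulas

**Lemma 6** *If $H$ has an independent set $I$ of size $M$, there is a flow with reward at most $4NT$ and total excess $o(NT)$ as $M\to\infty$.*

**Proof:** Each word $(f_1,\dots,f_L)\in I^L$ defines a curve $Y$ from source to sink. Start with the depth-0 segment, and follow strand $f_{j+1}$ in every depth-$j$ gadget encountered. Send one path along this curve, visiting the relays of its links in time order. Give the sink the color red.

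A link that is used in a window of depth $j$ lies on exactly $w=M^{L-j-1}$ of these paths. A depth-$L$ link that is used lies on exactly one. For each gate used, add $3w$ arcs in each direction between it and its supplier. Since $I$ is independent, no supplier is needed twice. Declaring all the relays used to be active gives a flow. The paths account for reward at most $NT$, and the added arcs for at most three times as much.

Replacing a depth-$j$ segment by a strand increases $\int|Y'|^2$ by at most $v^2T_j$. Indeed, the cross term integrates to zero, because $y_f(0)=y_f(K)$. Therefore
$$\int_0^T|Y'|^2\,dt\le Lv^2T,\qquad\text{where } Lv^2=O(1/\log m).$$
Each path thus has length at most $\int\sqrt{1+|Y'|^2}\le T+Lv^2T/2$.

The slots of its links cover $[0,T]$ except for abandoned segments and the ends of gadgets. The former have total duration at most $4Lv^2T$, by the displayed bound. The latter have total duration at most $2LT/K^2$. The excess of a path is its length minus the total duration of its slots, so it is $o(T)$. The added arcs have excess 0. ∎

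### 3.2 The charging argument

Fix any flow, and let $X$ be its total excess. It contains $N$ arc-disjoint simple paths from source to sink. We fix these and call them *routes*. A route need not move forward in time.

An arc is *costly for* $\Gamma$ if it has an end belonging to $\Gamma$ and has excess at least $h_\Gamma/4$. A pair of gates is *jammed* if both are active. A route *cheats in* $\Gamma$ if it uses an arc costly for $\Gamma$, or visits a gate in a jammed pair of $\Gamma$. Let $\chi(\Gamma)$ be the number of routes that cheat in $\Gamma$.

**Lemma 7** $\ \sum_\Gamma h_\Gamma\,\chi(\Gamma)\le144X$.

**Proof:** Let $a(\Gamma)$ be the number of arcs costly for $\Gamma$. Consider a jammed pair of $\Gamma$, with gates of weight $4w$. Exactly $8w$ arcs enter these gates.

By Lemma 5, an entering arc that is not costly comes from the supplier, or from a blue relay on the gate's own strand within distance $5h_\Gamma/4$. Each gate has only two such relays, at the ends of its slot. So at most $3w+4w$ of the entering arcs are not costly, and at least $w$ are costly. At most $8w$ routes visit the pair. It follows that $\chi(\Gamma)\le9a(\Gamma)$.

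Each end of an arc belongs to at most one gadget of each depth. An arc of excess $x$ is costly only at depths $j$ with $h_j\le4x$, and these values of $h_j$ sum to at most $8x$. All excesses are nonnegative, so $\sum_\Gamma h_\Gamma a(\Gamma)\le16X$. ∎

Call a strand of $\Gamma$ *good* if every gate of $\Gamma$ on it is active and is not in a jammed pair. Otherwise it is *bad*. The good strands of a gadget form an independent set of $H$. A leaf has a *fault at* $\Gamma$ if it belongs to a bad strand of $\Gamma$ and lies in the core of $\Gamma$.

A *step* is an interval $[2i,2i+2]\subseteq[0,T]$ that avoids the windows and the two end intervals of the timetable at every depth, apart from endpoints. Every leaf has a step as its slot. Each depth excludes at most a fraction $7J/K$ of the time. So there are at least $(1-7J/\kappa)B^L\ge\frac34B^L$ steps.

An arc *crosses* the step $[2i,2i+2]$ if its ends lie on opposite sides of time $2i+\frac12$. A route and a step form a *clean pair* if every arc of the route that crosses the step has a leaf of that step as an end.

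An arc that crosses a step without having such an end spans the entire step. Moreover, that step lies outside the slot of the arc's red relay, if it has one. An arc that does this for $s$ steps therefore has excess at least $2s$. Consequently
$$\text{at most } X/2 \text{ pairs are not clean.} \tag{2}$$

**Lemma 8** *For every clean pair, there is a leaf on that route and in that step such that the route cheats in every gadget at which the leaf has a fault.*

**Proof:** Let $\pi$ be the route, let $[2i,2i+2]$ be the step, and put $t=2i+\frac12$. An odd number of arcs of $\pi$ cross the step. Assign each to the leaf of this step at its end.

Some strand of the depth-0 gadget receives an odd number of these arcs. Their leaves all descend from the segment of that strand containing time $t$, so we can repeat the choice inside that segment. We end at a leaf $p$ on $\pi$, and every strand to which $p$ belongs receives an odd number of arcs.

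Suppose $p$ has a fault at $\Gamma$, on strand $f$, but $\pi$ does not cheat in $\Gamma$. Put $h=h_\Gamma$. The route visits no supplier of $\Gamma$: by Lemma 5 its two neighbors on the route would be its two gates, which would then be jammed. Since $f$ is bad, it has a gate $g$ of $\Gamma$ that is inactive or in a jammed pair. The route avoids $g$.

Consider any arc of $\pi$ with an end that belongs to $f$ and lies in the core. By Lemma 5, both ends belong to $f$ and the arc is shorter than $5h/4$. Every relay of $f$ other than $g$ differs from $g$ in time by at least $h$. So the arc cannot pass the time of $g$.

Let $S$ be the set of relays belonging to $f$ whose times lie strictly between $t$ and the time of $g$. All lie in the core. By the preceding paragraph, the arcs of $\pi$ with exactly one end in $S$ are precisely the crossing arcs received by $f$. Their number is odd. This is impossible, since $\pi$ starts and ends outside $S$. ∎

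**Lemma 9** *There is an absolute constant $\beta>0$ such that, if $H$ has no independent set larger than $(1-\gamma)M$, every flow has total excess at least $\beta NT$.*

**Proof:** Put $\lambda=\gamma/12$ and $P=(BM)^L=NT/2$. In each gadget, give a segment of the next depth the value $\lambda$ if it lies in the core on a bad strand, and the value 1 otherwise.

There are at most $3M$ strands, of which at most $(1-\gamma)M$ are good. A fraction $2/\kappa$ of the time lies outside the core. So the values in one gadget sum to at most
$$BM\bigl(1-\gamma+3\lambda+6/\kappa\bigr)\le BM(1-\gamma/2).$$
Multiplying down the recursion gives
$$\sum_{\text{leaves }p}\lambda^{\text{number of faults of }p}\le P(1-\gamma/2)^L .$$
Choose a constant $\eta\in(0,1)$ with $\lambda^{-\eta}(1-\gamma/2)<1$. For large $L$, at most $P/4$ leaves have fewer than $\eta L$ faults.

Suppose $X\le P/2$. By (2) there are at least $3P/4-P/4=P/2$ clean pairs. Lemma 8 assigns distinct leaves to them, since a leaf has weight 1 and so lies on at most one route. For at least $P/4$ pairs, then, the route cheats in at least $\eta L$ gadgets whose intervals contain the step.

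The interval of $\Gamma$ contains at most $Kh_\Gamma/2$ steps. By Lemma 7,
$$\frac{\eta LP}{4}\le\sum_\Gamma\frac{Kh_\Gamma}{2}\,\chi(\Gamma)\le72KX .$$
So $X\ge\eta P/(288\kappa)$. This also holds when $X>P/2$. Take $\beta=\eta/(576\kappa)$. ∎

### 3.3 Proof of Theorem 1

Put $\varepsilon=\beta/10$. Given a formula, build the relay system. Run the approximation algorithm, for its allotted time, on $\mathcal I_R$ for every integer $0\le R\le\min(b,4NT)$. Accept if some run returns a feasible solution of cost at most $U(R+\beta NT/2)$.

If the formula is satisfiable, Lemmas 3 and 6 give a value of $R$ for which the optimum is at most $U(R+o(NT))$. Since $\varepsilon R\le0.4\beta NT$, we accept. If it is unsatisfiable, Lemmas 3 and 9 show that every solution of every $\mathcal I_R$ costs at least $U(R+\beta NT-1)$, and we reject. The gap leaves room to evaluate distances with finite precision, and to perturb coincident points into distinct ones.

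There are $O((3MB)^L)$ segments, and $M$ and $B$ are polynomial in $L$. So the number of relays, the quantities $N,T,b,U$, and hence $n$, are all $2^{O(L\log L)}$. The coordinates are rational, and the construction also takes time $2^{O(L\log L)}$. Finally,
$$L\log L=O(m^2\log^2m)\le z^{2/(d-1)}(\log z)^{O(1)}.$$
The total time is $2^{O((L\log L)^\alpha)}$, which is the stated bound. ∎

## 4 Structure theorem and algorithm

We now prove Theorem 2, with notation independent of Sections 2 and 3. In [4], distances at successive portals are stored as small offsets. We apply the same idea to cumulative numbers of clients. The closest earlier result is the planar scheme of [8] for one color and uniform capacities.

### 4.1 Rounding and dissection

Let $c'$ be a sufficiently large constant multiple of $c$. Guess the largest distance $\ell$ from a client to its site in an optimal solution. Split the input into the connected components of the graph joining points at distance at most $\ell$. The optimal solution respects this split. We solve each component for every budget up to $k$, and distribute the budget by a knapsack dynamic program.

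A component has diameter at most $n\ell$. If $\ell>0$, round its points to a grid of spacing $\ell/(c'n)$. Over all components, this changes the cost of a solution by $O(\ell/c')=O(\mathrm{OPT}/c')$. If $\ell=0$, no rounding is needed. We may thus assume integer coordinates in $[0,\Lambda)^d$, where $\Lambda=n^{O(1)}$ is a power of 2.

For an integer shift $a\in[0,\Lambda)$, dissect $[-a,2\Lambda-a)^d$ recursively into half-open cubes, down to side 1. Keep only the nonempty cells. Below each unit cube, attach a binary tree with one *terminal* cell for each input point in it. The cells of these binary trees have side 0.

A cube of side $s$ has as portals the $\mu=O(m^{d-1})$ points of a grid of spacing $s/m$ on its boundary, where $m=\lceil c'\log(2\Lambda)\rceil$. By traversing a spanning tree of this grid, list them so that consecutive distances sum to at most $2\mu s/m$. A cell of side 0 has its location as its only portal.

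### 4.2 The structure theorem

For a finitely supported integer-valued function $x$ on $\mathbb R^d$, let $\|x\|$ be the least cost of transporting its positive part to its negative part. Put $\|x\|=\infty$ if the values do not sum to zero.

A *labeling* gives each cell $C$, for each color $i$, an integer vector $x_C^i$ on its portals. It must satisfy three conditions.

- The root has only zero vectors.
- The terminal cell of a client has the value 1 in its color, and 0 in the others.
- The terminal cell of a site has the value $-y$ in one color, and 0 in the others. Here $y\ge0$ is at most the capacity, and the site is open if $y>0$.

The cost of the labeling is
$$\sum_{C\text{ not terminal}}\ \sum_i\Bigl\|\sum_{C'\text{ child of }C}x^i_{C'}-x^i_C\Bigr\| .$$
For each color, the functions inside the norms add up to the sum of the terminal vectors. By the triangle inequality, a labeling of finite cost therefore yields an assignment of no greater cost to its open sites.

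Call a vector *coarse* if its entries sum to a number in $[-n,n]$ and the following holds for some integer $\lambda\in[1,n]$: all entries but the last are multiples of $\lambda$, and their absolute values sum to at most $2\mu\lambda$. A cell has at most
$$n(2n+1)\,2^\mu\binom{3\mu}{\mu}\le n(2n+1)16^\mu$$
coarse vectors.

**Lemma 10** *For any solution of cost $Z$, there are a shift and a labeling by coarse vectors that opens no more sites and costs at most $(1+O(1/c'))Z$.*

**Proof:** Draw a segment from each client to its site. Let $\nu(C)$ be the number of segments with exactly one end in $C$, and let $s(C)$ be the side of $C$. For a random shift, a segment of length $l$ has its ends in different cubes of side $s$ with probability at most $\sqrt d\,l/s$. So some shift satisfies
$$\sum_Cs(C)\nu(C)=O(Z\log(2\Lambda)). \tag{3}$$

Record each segment counted by $\nu(C)$ at the portal nearest to where it crosses the boundary of $C$, or at the only portal if $s(C)=0$. Count it, in the client's color, as $+1$ if it leaves and $-1$ if it enters. Bending each segment through its recorded portals shows that this labeling costs at most $Z+O(\sum_Cs(C)\nu(C)/m)$.

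Now take a cube $C$ and one of its nonzero vectors $x$. Let $\nu\le n$ be the sum of the absolute values of its entries, and put $\lambda=\lceil\nu/\mu\rceil$. Round the first $\mu-1$ prefix sums of $x$ down to multiples of $\lambda$, keeping the total unchanged. The resulting vector $\tilde x$ is coarse, because the absolute values of its first $\mu-1$ entries sum to at most $\nu+\mu\lambda\le2\mu\lambda$.

Each prefix sum changes by at most $\lambda-1\le\nu/\mu$. Transporting along the list of portals gives $\|x-\tilde x\|\le2\nu s(C)/m$. Each vector occurs in two terms of the cost. So all these replacements add $O(\sum_Cs(C)\nu(C)/m)$, and (3) completes the proof. ∎

### 4.3 The dynamic program

A table entry is indexed by a cell, a number of open sites in it, and one coarse vector for each color. It stores the least cost of a corresponding coarse labeling of the cell's subtree.

Entries for terminal cells are immediate. For any other cell, we try all combinations of entries for its at most $2^d$ children, and evaluate the $q$ new terms by minimum-cost flow. Distances are rounded to $O(\log n)$ bits after the binary point, which causes negligible error.

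Trying all shifts and all values of $\ell$ takes time $n^{O(1)}2^{O(\mu)}=2^{O((c\log n)^{d-1})}$. By Lemma 10, the best solution found costs at most $(1+1/c)\mathrm{OPT}$. This proves Theorem 2. ∎

## 5 Further work

The two-color problem has a PTAS in the plane and, under ETH, none in dimension four or more. Dimension three remains open. There our gadget holds slightly fewer than $\log n$ strands, so the reduction just fails to give a superpolynomial bound. It would also be interesting to know whether a dissection aligned with the direction in which clients are displaced can lower the exponent $d-1$ of Theorem 2 to $(d-1)/2$. Finally, our tracks rely on the bound $k$, and the proof does not apply to the facility location version, which has opening costs instead.
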